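# A Sharp Two-Thirds Lower Bound on the Sustained Data Rate for Stabilizing Switched Linear Systems with Unknown Switching Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the data rate needed to stabilize a continuous-time switched linear system whose state and mode reach the controller only through a digital channel. The switching signal has average dwell time $\tau_a$ and an unknown chatter bound. Let $\lambda^*$ be the supremal decay rate certified by a mode-independent control Lyapunov norm. Decay rates below $\lambda^*$ are achievable with a finite data rate under arbitrary switching. We prove that, for every system, a decay rate $\lambda>\lambda^*$ requires a sustained data rate of at least $c\,(\lambda-\lambda^*)^{1/3}\tau_a^{-2/3}$ as $\tau_a\to0$. The sustained rate is the largest rate over long time windows; for periodic coders it is the usual average rate. The constant $c$ depends only on the dimension and the number of modes, and the inputs need not be bounded. We then show that both exponents are optimal, by constructing a coder–controller that attains the bound, up to a constant factor, for a planar system. For a variant of that system, the minimal average rate is also of order $\tau_a^{-2/3}$.

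## I. Introduction

When a switched system is controlled over a digital network, the channel has to cope with uncertainty on both the state and the mode. The cost of the first is well understood. The minimal data rate for stabilization is known for time-invariant linear systems [2], and for Switched Linear Systems (SLSs) whose mode is given to the controller [3]. For an unknown mode, the available results are mostly sufficient conditions [1], [4]–[6].

Berger and Jungers [1] showed that an unknown mode can be expensive: no finite data rate stabilizes $\dot x=\pm u$ under arbitrary switching. They also showed that, under a natural stabilizability assumption, a finite rate suffices when the switching has an Average Dwell Time (ADT) $\tau_a>0$. Their coder reports the mode more often than it changes. For systems with a common control Lyapunov function, this costs order $1/\tau_a$ bits per unit of time. They raise the question of the smallest possible rate. Which systems need a growing rate as $\tau_a\to0$, and how fast must it grow?

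One might expect that a system either ignores the switching at a bounded cost or pays a fixed number of bits per switch. We show that this is false, and we determine the smallest possible order of growth.

Our first result is a converse theorem for all SLSs. There is a threshold $\lambda^*$ below which every decay rate is achievable at a finite data rate, however fast the system switches. Above the threshold, the sustained data rate is at least of order $(\lambda-\lambda^*)^{1/3}\tau_a^{-2/3}$. As in [1], the controller may use arbitrary integrable inputs and does not know the chatter bound. Under an additional structural assumption, the order $\tau_a^{-2/3}$ is also necessary for the rate averaged from time zero.

Our second result is that the bound is attained. We give a planar system whose minimal sustained rate has exactly this order. Its minimal rate tends to infinity, yet the number of bits per switch tends to zero. The coder that achieves this never observes the mode.

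Section II formulates the problem and Section III states the results. The lower bounds are proved in Section IV, and the coder–controllers are described in Section V. Three lemmas are proved in the Appendix.

*Notation.* $\|\cdot\|$ is the Euclidean norm and $\Delta$ is the set of probability vectors in $\mathbb R^N$. For $w\in\Delta$ we write $A_w=\sum_iw_iA_i$, and likewise for other families indexed by the modes. A function is of class $\mathcal K$ if it is continuous, strictly increasing and zero at zero.

## II. Problem formulation

### A. Switched linear systems

Consider the SLS
$$\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad x(0)\in K, \tag{1}$$
where $K\subseteq\mathbb R^d$ is a compact neighborhood of the origin. The switching signal $\sigma$ is piecewise constant and right-continuous, with values in a set $\Sigma$ of $N$ modes. Let $N_\sigma(t,s)$ count its switches in $[s,t)$. The signal has ADT $\tau_a$ and *chatter bound* $N_0$ [7] if
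$$N_\sigma(t,s)\le N_0+(t-s)/\tau_a\qquad\forall\,t\ge s\ge0. \tag{2}$$

Let $\lambda^*\in(-\infty,\infty]$ be the supremum of those $\lambda$ for which some norm $V$, of class $C^1$ away from the origin, satisfies
$$\inf_u\,\max_{i\in\Sigma}\ \nabla V(x)^\top(A_ix+B_iu)<-\lambda V(x)\qquad\forall\,x\ne0. \tag{3}$$
The input in (3) is chosen without knowledge of the mode.

### B. Coder–controller

We use the coder–controllers of [1]. At each time $T_k=k\tau_s$, the coder sends a symbol from a finite alphabet $\mathcal E_k$. The symbol is a function of the states and modes observed at $T_0,\dots,T_k$. From the symbols received so far, the controller selects an integrable input on $[T_k,T_{k+1})$. The period $\tau_s$ and the alphabets are design choices, and $|\mathcal E_k|=1$ is allowed.

Let $b(s,t)=\sum_{s\le T_k<t}\log_2|\mathcal E_k|$. The *average* and *sustained* data rates of a coder–controller $\mathcal C$ are
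$$R_{\rm av}(\mathcal C)=\limsup_{T\to\infty}\frac{b(0,T)}T,\qquad R_{\rm su}(\mathcal C)=\limsup_{T\to\infty}\,\sup_{s\ge0}\frac{b(s,s+T)}T .$$
The first is the rate used in [1]. The second counts bits over all windows, just as (2) counts switches, so it accounts for arbitrarily long bursts. We have $R_{\rm av}\le R_{\rm su}$. Equality holds when the alphabet sizes are periodic, as in the schemes of [1], [4]–[6].

We say that $\mathcal C$ *achieves the decay rate $\lambda\in\mathbb R$ with ADT $\tau_a$* if, for every $N_0$, there is $g\in\mathcal K$ such that
$$\|x(t)\|\le g(\|x(0)\|)\,e^{-\lambda t}\qquad\forall\,t\ge0, \tag{4}$$
for all $x(0)\in K$ and all $\sigma$ satisfying (2). It achieves $\lambda$ *under arbitrary switching* if (4) holds for all $\sigma$ with a single $g$. We write $R_{\rm av}(\tau_a,\lambda)$ and $R_{\rm su}(\tau_a,\lambda)$ for the infimal rates of coder–controllers that achieve $\lambda$ with ADT $\tau_a$, with $\inf\emptyset=\infty$.

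## III. Main results

### A. A lower bound for all systems

The following assumption is needed only for part (iii) below. It holds, for instance, if $B_i=0$ for some mode $i$.

**Assumption 1.** Whenever $B_w^\top\xi=0$ for some $w\in\Delta$, there is a mode $i$ such that $\xi$ is orthogonal to the controllable subspace of $(A_i,B_i)$.

**Theorem 1.** *Consider any system (1).*

(i) *If $\lambda<\lambda^*$, some coder–controller with a fixed finite alphabet achieves $\lambda$ under arbitrary switching. In particular, $R_{\rm su}(\tau_a,\lambda)$ is bounded as $\tau_a\to0$.*

(ii) *If $\lambda>\lambda^*$, then*
$$\liminf_{\tau_a\to0}\ \tau_a^{2/3}R_{\rm su}(\tau_a,\lambda)\ \ge\ c\,(\lambda-\lambda^*)^{1/3}, \tag{5}$$
*where $c>0$ depends only on $d$ and $N$. Moreover, no coder–controller with finite average rate achieves $\lambda$ under arbitrary switching.*

(iii) *If $\lambda>\lambda^*$ and Assumption 1 holds, then $\liminf_{\tau_a\to0}\tau_a^{2/3}R_{\rm av}(\tau_a,\lambda)>0$.*

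Consequently, an SLS is exponentially stabilizable with a finite data rate under arbitrary switching if and only if $\lambda^*>0$. If $\lambda^*<0$, the bound (5) with $\lambda=0$ applies to every stabilizing coder–controller, whatever its decay rate. The theorem makes no claim at $\lambda=\lambda^*$.

The exponents can be understood as follows. At data rate $R$, the signal can switch about $m=1/(R\tau_a)$ times per transmitted bit. We will show that it can then imitate a convex combination of the modes up to an error $O(m^{-2})$, whatever the input. The controller therefore gains only $O(R/m^2)=O(R^3\tau_a^2)$ over the decay rate $\lambda^*$.

### B. Optimality of the bound

**Example 1.** Let $x=(z,y)\in\mathbb R^2$, $u=(u_0,u_1,u_2)$, $\Sigma=\{-1,1\}$, and
$$\dot z=z+\sigma\,(y+u_0),\qquad \dot y=y+\sigma u_1+u_2 .$$

**Example 2.** Add to Example 1 a mode $\sigma=0$, in which $\dot z=(1-M)z$ and $\dot y=y+u_2$, with $M=5000$.

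If the mode is known, the feedback $u=(-y-2\sigma z,\,0,\,-2y)$ gives $\|x(t)\|\le e^{-t}\|x(0)\|$ in both examples. Hence both satisfy the hypotheses of [1] for every $\tau_a$.

Both also have $\lambda^*=-1$. The Euclidean norm and $u=(-y,0,0)$ give $\lambda^*\ge-1$. Conversely, given $V$, choose $x$ with $\nabla V(x)$ parallel to $(1,0)$. For every $u$, the derivatives of $V$ in the modes $\pm1$ then have mean $V(x)$, so $\lambda^*\le-1$.

Finally, Example 2 satisfies Assumption 1 with $i=0$, because $B_w^\top\xi=0$ forces $\xi$ to be parallel to $(1,0)$.

**Theorem 2.** *Consider Example 1 with any $\lambda>-1$, or Example 2 with $-1<\lambda\le1$. For all sufficiently small $\tau_a$,*
$$R_{\rm su}(\tau_a,\lambda)\le10^6\,(\lambda+1)^{1/3}\,\tau_a^{-2/3}.$$
*This is achieved by a coder that sends six bits per sample and does not observe the mode.*

Thus neither exponent in (5) can be improved. For Example 2 and $-1<\lambda\le1$, Theorems 1 and 2 also give
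$$R_{\rm av}(\tau_a,\lambda)=\Theta(\tau_a^{-2/3}),$$
in exactly the setting of [1]. The constants have not been optimized, and the gains of the controller grow as $\tau_a\to0$.

### C. Comparison with other works

The works [1], [4]–[6] construct coder–controllers that transmit the mode and sample faster than it switches. Theorem 2 shows that this can be suboptimal by a factor of order $\tau_a^{-1/3}$, even when the minimal rate is unbounded. The impossibility result of [1] concerns one scalar system and gives no quantitative bound. The exact formula of [3] assumes that the mode is known. We are not aware of an earlier general lower bound that diverges as $\tau_a\to0$, or of an example with a fractional exponent.

Without data-rate constraints, robust control Lyapunov functions are classical. Blanchini [8] used them to relate gain scheduling to robust feedback, and the minimax step in Appendix A follows that idea. In discrete time, Alves Lima, Della Rossa and Girard [9] construct a control Lyapunov norm from any stabilizing controller with memory.

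Several other tools are borrowed. The norm in Section IV-D is in the spirit of Barabanov's extremal norms [10], and the measure in Appendix A is an occupation measure as in [11]. The second-order accuracy of symmetric switching goes back to Strang [12], and we use a standard averaging expansion [13]. Our task is to make that accuracy uniform over all integrable inputs and to control its constant by the number of transmitted bits. The coder–controllers use the zooming idea of [14].

## IV. Proof of the lower bounds

### A. Three lemmas

The first lemma finds a direction in which a mixture of the modes cancels the input and prevents fast decay. It is essential that $a$ does not depend on $H$.

**Lemma 3.** *Let $\lambda>\lambda^*$ and let $a>0$ be sufficiently small. For every norm $H$ on $\mathbb R^d$, there are $\xi\neq0$ and $w\in\Delta$ such that*
$$B_w^\top\xi=0,\qquad H(\xi-aA_w^\top\xi)\le(1+a\lambda)H(\xi).$$

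For $\zeta\in\mathbb R^d$ and $\ell>0$, define
$$|x|_{\zeta,\ell}=\sup\{\ell^k|\zeta^\top A_{i_1}\cdots A_{i_k}x|:\ k\ge0,\ i_1,\dots,i_k\in\Sigma\}.$$
Then $|\zeta^\top x|\le|x|_{\zeta,\ell}$ and $|A_ix|_{\zeta,\ell}\le|x|_{\zeta,\ell}/\ell$.

**Lemma 4.** *There are $\ell_0\in(0,1]$, depending on the $A_i$, and $C_0\ge1$, depending only on $d$, such that*
$$|x|_{\zeta,\ell}\le C_0\sup_\Phi|\zeta^\top\Phi x|\qquad\text{for all }\zeta,\ x\text{ and }\ell\le\ell_0 .$$
*Here $\Phi$ ranges over the transition matrices of $\dot x=A_\sigma x$ with duration in $[0,\ell]$ and at most $d^2$ switches.*

The third lemma is a second-order chattering estimate. It requires no bound on the forcing terms and no regularity.

**Lemma 5.** *Let $|\cdot|$ be a seminorm, let the matrices $F_i$ satisfy $|F_ix|\le2|x|/h$, and let $f_i\in L^1([0,h];\mathbb R^d)$. Let $x_\sigma$ solve $\dot x=F_\sigma x+f_\sigma$ from a fixed initial state. Assume that the points $x_\sigma(h)$, for signals with at most one switch, are within $|\cdot|$-distance $D$ of each other. For $w\in\Delta$, put*
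$$\mathcal D(\sigma)=x_\sigma(h)-x_\sigma(0)-\int_0^h(F_wx_\sigma+f_w)\,dt .$$
*Then, for each integer $m\ge2N$, there are signals $\sigma_\theta$, $\theta\in[0,1]$, with at most $m$ switches each, such that*
$$\Big|\int_0^1\mathcal D(\sigma_\theta)\,d\theta\Big|\le \frac{C_1D}{m^2}.$$
*The constant $C_1$ depends only on $N$.*

### B. Parameters definition

Let $\lambda>\lambda^*$ and $\gamma=(\lambda-\lambda^*)/3$. Multiplying $x$ and $u$ by $e^{(\lambda-\gamma)t}$ adds $(\lambda-\gamma)I$ to each $A_i$ and lowers all decay rates by $\lambda-\gamma$. We may therefore assume that $\lambda=\gamma$ and $\lambda^*=-2\gamma$.

Apply Lemma 3 with the rate $-\gamma$, taking $a\gamma\le1/2$. Set
$$q=1-a\gamma,\qquad C_2=1+2eC_0,\qquad \bar h=\min\{a,\ \ell_0/2,\ a^2\gamma/(6C_2)\}.$$

Let $\mathcal C$ achieve $\gamma$ with ADT $\tau_a$, and let $R>R_{\rm su}(\mathcal C)$. Then $b(s,t)\le R(t-s)+O(1)$. In this section, $O(1)$ terms may depend on $\mathcal C$ and $R$, but not on time.

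Choose $h_0\in[\bar h/2,\bar h]$ with $h_0/\tau_s$ rational, and put $\rho=3R+6/\bar h$. Let $m\ge\max\{2N,d^2\}$ be the least integer for which $\beta=2C_0C_1/m^2$ satisfies
$$\beta\le a\gamma/6,\qquad 12\beta\rho\le\gamma. \tag{6}$$
We will prove that
$$(2m+3)\rho>1/\tau_a. \tag{7}$$

This implies (5). Indeed, as $\tau_a\to0$, (7) forces $\rho\to\infty$, so that $\rho\sim3R$ and $m\sim(24C_0C_1\rho/\gamma)^{1/2}$. Then (7) gives
$$\rho^3\ge(1-o(1))\,\frac{\gamma}{96\,C_0C_1\,\tau_a^2}.$$

### C. A partition of the time axis

Just before a long message, the controller can afford a large input, since the message lets it repair the consequences. We therefore refine time before long messages.

**Lemma 6.** *There is a partition of $[0,\infty)$ into cells $I_j=[s_j,s_{j+1})$ with the following properties.*

(a) *All multiples of $h_0$, and all $T_k$ with $|\mathcal E_k|\ge2$, are endpoints of cells.*

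(b) *At most $\rho(t-s)+O(1)$ cells meet $[s,t)$.*

(c) *If a cell has length $h$ and right endpoint $s$, then $h\,2^{b(s,s+\ell)}\le\ell$ for some $\ell\le2h_0$.*

*Proof.* List the times in (a) as $t_0<t_1<\cdots$. Their gaps $d_k=t_{k+1}-t_k$ lie in $[d_{\min},h_0]$ for some $d_{\min}>0$. Let $L_k$ be the number of bits sent at $t_k$, or $1$ if none are sent. For $k\ge-1$, define
$$\varepsilon_k=\max_{l>k}\ d_l\,2^{-(L_{k+1}+\dots+L_l)} .$$
Then $\varepsilon_{k-1}=2^{-L_k}\max\{d_k,\varepsilon_k\}$. Let $n_k=\lceil\log_2(\max\{d_k,\varepsilon_k\}/\varepsilon_k)\rceil$, and cut $[t_k,t_{k+1})$ at the points $t_{k+1}-2^{-i}d_k$, $1\le i\le n_k$.

The number of cells in this interval is
$$n_k+1\le3L_k+\log_2(\varepsilon_{k-1}/\varepsilon_k).$$
The logarithms telescope, and $d_{\min}2^{-L_{k+1}}\le\varepsilon_k\le h_0$. Hence the intervals numbered $k_1,\dots,k_2$ contain at most $3\sum_{k=k_1}^{k_2+1}L_k+O(1)$ cells. This gives (b).

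Every cell of $[t_k,t_{k+1})$ except the last is followed by an equally long interval without transmissions. For these cells, (c) holds with $\ell=h$.

The last cell has $h\le\varepsilon_k$. Let $l$ attain the maximum defining $\varepsilon_k$. Maximality gives $d_i\le2^{i-l}d_l$ for $k<i\le l$. So $\ell=t_{l+1}-t_{k+1}$ lies in $[d_l,2d_l]$, and it satisfies (c). ∎

### D. An extremal norm

Suppose that (7) fails. Let $\mathcal S$ be the set of signals with at most $2m+1$ switches in the interior of each cell.

We first remove the coder's knowledge of the mode at the start of a cell. For $\sigma\in\mathcal S$, let $\sigma^n$ equal a fixed mode on the first $1/n$ of each cell, and equal $\sigma$ elsewhere. It has at most $2m+3$ switches per cell. By Lemma 6(b), all these signals satisfy (2) with one common $N_0$.

Fix a free ultrafilter on $\mathbb N$. Assign to $(x(0),\sigma)$ the limits, along this ultrafilter, of the symbols generated by $(x(0),\sigma^n)$. The limits exist because the alphabets are finite. From now on, $x$ is the solution of (1) driven by $\sigma$ and by the input that the controller computes from these symbols.

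On any bounded interval, this input coincides with that of $\sigma^n$ for infinitely many $n$. Passing to the limit in (4) gives
$$\|x(t)\|\le O(1)\,e^{-\gamma t}\qquad\forall\,x(0)\in K,\ \sigma\in\mathcal S. \tag{8}$$
The symbols remain causal. Since $\sigma^n(s_j)$ does not depend on $\sigma$, *the input on $I_j$ depends only on $x(0)$ and on $\sigma$ restricted to $[0,s_j)$.*

Call a time $t\in I_j$ *fresh* for $\sigma$ if $\sigma$ has at most $m$ switches in $(s_j,t)$. Let $\omega_j=(1+6\beta)^j$, and define
$$H(\zeta)=\sup\{\omega_j|\zeta^\top x(t)|:\ x(0)\in K,\ \sigma\in\mathcal S,\ j\ge0,\ t\in I_j\text{ fresh}\}.$$
This is finite by (6), (8) and Lemma 6(b). It is a norm because $K$ is a neighborhood of the origin.

The next lemma is where the sizes of the alphabets limit the effect of large inputs.

**Lemma 7.** *Let $I_j$ have length $h$. Suppose two trajectories $x,x'$ have the same initial state, and their signals belong to $\mathcal S$ and agree before $s_j$. Then, for all $\zeta$,*
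$$|x(s_{j+1})-x'(s_{j+1})|_{\zeta,h}\le2C_0H(\zeta)/\omega_j. \tag{9}$$
*Moreover, at every $t\in I_j$, fresh or not,*
$$\omega_j|\zeta^\top x(t)|\le C_2H(\zeta). \tag{10}$$

*Proof.* Put $s=s_{j+1}$. Let $X$ be the set of states reached at time $s$ as the signal on $I_j$ varies. The signals with at most $2m+1$ switches form a path-connected set in $L^1$, and the input on $I_j$ is fixed. Hence $X$ is connected.

Take $\ell$ from Lemma 6(c), and let $Q=2^{b(s,s+\ell)}$. Let $\Phi$ be a transition matrix as in Lemma 4, of duration $\ell'\le\ell$. Continue every trajectory after $s$ with the signal that produces $\Phi$. Then $s+\ell'$ is fresh, and
$$x(s+\ell')=\Phi x(s)+v,$$
where $v$ takes at most $Q$ values, one for each string of symbols.

The set $\zeta^\top\Phi X$ is therefore an interval covered by $Q$ intervals of length $2H(\zeta)/\omega_j$. By Lemma 4, the diameter of $X$ for $|\cdot|_{\zeta,\ell}$ is at most $2C_0QH(\zeta)/\omega_j$. For $k\ge1$ we have $h^k\le\ell^k/Q$, which bounds all the terms of (9) with $k\geq1$. The term $k=0$ is at most $2H(\zeta)/\omega_j$, since $s$ is fresh. This proves (9).

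For (10), we may assume $t>s_j$. Continue $\sigma$ after $t$ with its last mode $i=\sigma(t^-)$. Compare it with the trajectory $x'$ that uses mode $i$ throughout $I_j$, for which $t$ is fresh. We have
$$x(t)-x'(t)=e^{-A_i(s-t)}(x(s)-x'(s)).$$
This matrix expands $|\cdot|_{\zeta,h}$ by at most a factor $e$, so (10) follows from (9). ∎

### E. Proof of Theorem 1(ii)

Apply Lemma 3 to $H$. We obtain $\xi$ and $w$ such that, with $\hat\xi=\xi-aA_w^\top\xi$,
$$H(\xi)=1,\qquad B_w^\top\xi=0,\qquad H(\hat\xi)\le q .$$

Let $t\in I_j$ be fresh for some trajectory, and put $h'=s_{j+1}-t$. Apply Lemma 5 on $[t,s_{j+1}]$ to the function $r\mapsto e^{-(r-t)/a}x(r)$. Use $F_i=A_i-I/a$ and the seminorm $|\cdot|_{\xi,h}$, where $h$ is the length of $I_j$. The condition on $F_i$ holds because $h'\le h\le a$. By (9), we can take $D=2C_0/\omega_j$.

At least one of the signals $\sigma_\theta$ has $\xi^\top\mathcal D(\sigma_\theta)\ge-\beta/\omega_j$. Continuing with this signal keeps us in $\mathcal S$. Since $\xi^\top B_w=0$, the inequality reads
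$$e^{-h'/a}\,\omega_j\xi^\top x(s_{j+1})\ \ge\ \omega_j\xi^\top x(t)-\frac1a\int_t^{s_{j+1}}e^{-(r-t)/a}\,\omega_j\hat\xi^\top x(r)\,dr-\beta. \tag{11}$$

We now build a trajectory that contradicts $H(\xi)=1$. Write $\phi_j=\omega_j\xi^\top x(s_j)$. Each $s_j$ is fresh, so $\phi_j\le1$.

Changing the sign of $\xi$ if needed, choose a trajectory and a fresh $t\in I_{j_0}$ with $\omega_{j_0}\xi^\top x(t)\ge1-a\gamma/6$. Continue it as in (11). By (10), the integral term is at most $C_2h_0/a\le a\gamma/6$. Hence
$$\phi_{j_0+1}\ge1-a\gamma/2=q+a\gamma/2 .$$

On each later cell, apply (11) with $t=s_j$. All times in the cell are then fresh, so $\omega_j\hat\xi^\top x(r)\le q$. Writing $\phi'=\omega_j\xi^\top x(s_{j+1})$, we obtain
$$\phi'-q\ge e^{h/a}(\phi_j-q-\beta).$$
Suppose that $\phi_j-q\ge a\gamma/2$. Then $\phi'\ge q\ge1/2$, so $\phi_{j+1}=(1+6\beta)\phi'\ge\phi'+3\beta$. Since $e^{h/a}\le3$,
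$$\phi_{j+1}-q\ge e^{(s_{j+1}-s_j)/a}(\phi_j-q). \tag{12}$$
By induction, $\phi_j\to\infty$, a contradiction. This proves (7), and hence (5).

The bound of Lemma 6(b) with $s>0$ was used only to verify (2). For $s=0$, it holds as soon as $R>R_{\rm av}(\mathcal C)$. Under arbitrary switching there is no need to verify (2), so any finite average rate leads to the same contradiction. ∎

*Remark.* If all the $A_i$ are equal, the values of $\mathcal D$ at the constant signals have $w$-weighted mean zero. The proof then works with $\beta=0$ and fixed $m$, and gives $\liminf_{\tau_a\to0}\tau_aR_{\rm su}(\tau_a,\lambda)>0$ for $\lambda>\lambda^*$. In particular, the sustained rate of order $1/\tau_a$ in [1] is optimal for $\dot x=\pm u$ at each fixed $\lambda>0$.

### F. Proof of Theorem 1(iii)

Now we only know that $R>R_{\rm av}(\mathcal C)$, so Lemma 6(b) holds only for $s=0$. The switching signal will wait out bursts of communication in the mode provided by Assumption 1.

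The functions $r\mapsto\zeta^\top e^{A_ir}x$ lie in a finite-dimensional space of analytic functions. So there is $C_3$ such that their derivatives on $[0,1]$ are bounded by $C_3$ times their maximum modulus on $[1,2]$. Reduce $\bar h$ so that $C_3\bar h\le a\gamma/6$, and set
$$C_4=2C_3+4/a,\qquad\Lambda=1+2C_4/\gamma .$$

Whenever a block $[kh_0,(k+1)h_0)$ contains more than $\Lambda\rho h_0$ cells, merge them into one cell. At most $t/(\Lambda h_0)+O(1)$ merged cells meet $[0,t)$. After merging, at most $\Lambda\rho(t-s)+O(1)$ cells meet any window $[s,t)$.

Suppose that $(2m+3)\Lambda\rho\le1/\tau_a$. Repeat Section IV-D with the new cells, setting $\omega_{j+1}=(1+C_4h_0)\omega_j$ for merged cells and $\omega_{j+1}=(1+6\beta)\omega_j$ otherwise. The norm $H$ is finite because $6\beta\rho+C_4/\Lambda\le\gamma$. On unmerged cells, the input is still determined by the past, so Lemma 7, (11) and (12) hold there unchanged.

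If $t$ is a fresh time in a merged cell $I_j$, continue with the mode $i$ given by Assumption 1 for $\xi$. While this mode is held,
$$\xi^\top x(t+r)=\xi^\top e^{A_ir}x(t).$$
If it were held forever, all times $t+r$ with $r\ge1$ would be fresh. Hence $\omega_j|\xi^\top e^{A_ir}x(t)|\le1$ on $[1,2]$, and therefore
$$\omega_j\xi^\top x(s_{j+1})\ge\omega_j\xi^\top x(t)-C_3h_0 .$$

In the initial cell, this again gives $\phi_{j_0+1}\ge q+a\gamma/2$. In a later merged cell, it gives
$$\phi_{j+1}\ge\phi_j-C_3h_0+C_4h_0/2=\phi_j+2h_0/a,$$
which implies (12) because $\phi_j-q\le1$ and $h_0\le a$. We reach the same contradiction. Thus $(2m+3)\Lambda\rho>1/\tau_a$, and (iii) follows as in Section IV-B. ∎

## V. Description of the coder–controllers

It suffices to obtain $\|x(t)\|\le Ce^{-\lambda't}$ for some $\lambda'>\lambda$, with a fixed alphabet and a constant $C$ that may depend on $N_0$ when (2) is imposed. The bound (4) then follows by withholding the input near the origin, as in [1].

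Specifically, let $r_0=\max_K\|x\|$ and add one symbol, "wait". It is sent, with $u=0$, as long as $\|x(T_k)\|\le r_0e^{-\lambda'T_k}$. At the first violation, the state is bounded by a known multiple of $e^{-\lambda'T_k}$, and we start the original scheme at that scale. A bound $C'e^{-\lambda't}$ still holds. The waiting time tends to infinity as $x(0)\to0$, uniformly in $\sigma$. Hence $\sup_te^{\lambda t}\|x(t)\|\to0$ uniformly, which gives (4).

### A. Proof of Theorem 1(i)

Let $V$ satisfy (3) with some $\lambda'>\lambda$. Cover the shell $\{1/2\le V\le1\}$ by finitely many open sets, on each of which one constant input gives $\dot V\le-\lambda'V$ in every mode.

For small $\tau_s$, each point of the shell can be assigned one of these sets so that, under its input, every trajectory stays in the set for time $\tau_s$. Thus $V(x(\tau_s))\le e^{-\lambda'\tau_s}$. If $V(x(0))<1/2$, the zero input gives the same bound for small $\tau_s$.

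At time $T_k$, the coder applies this rule to $x(T_k)/r_k$, where $r_k=e^{-\lambda'T_k}\max_KV$, and sends the index of the input. The controller applies that input multiplied by $r_k$. By induction, $V(x(T_k))\le r_k$, and $\|x(t)\|=O(r_k)$ between samples. ∎

### B. Parameters for Theorem 2

Set
$$\tau_s=\frac{\tau_a^{2/3}}{1.6\cdot10^5\,(\lambda+1)^{1/3}},\qquad\delta=16\sqrt{(\lambda+1)\tau_s},\qquad\vartheta=100\tau_s,\qquad\mu=M\vartheta .$$
Then $\delta\tau_s/\tau_a=1/(4\cdot10^6)$. For small $\tau_a$, we have $\delta\le10^{-4}$ and $\mu\le1$. If $\lambda\le1$, then also $\mu\ge800\delta^2$. This last inequality is needed only for mode $0$.

The scheme works in *rounds*. Each round has a scale $r>0$ and a sign $\varsigma=\pm1$. Within a round, we use the time $t/\vartheta$ and the variables
$$Z=\frac{e^{-t}z}{\varsigma r},\qquad Y=\frac{\vartheta e^{-t}y}{\varsigma r},\qquad u=\frac{\varsigma re^t}{\vartheta^2}\,(0,-U,v).$$
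A sampling interval, or *step*, now has length $1/100$, and
$$Z'=\sigma Y-\mu\mathbf 1_{\sigma=0}Z,\qquad Y'=-\sigma U+v .$$
For $U>0$, the energy $E=Z+Y^2/(2U)$ satisfies
$$E'=\frac{Yv}U-\frac{U'Y^2}{2U^2}-\mu\mathbf 1_{\sigma=0}Z. \tag{13}$$

The sign of $\sigma$ does not appear in (13). The controller can remove energy whenever $Y\ne0$, and a signal in the modes $\pm1$ can keep $Y$ small only by switching often. At sampling times, $E$ always denotes $Z+Y^2/4$, its value for $U=2$.

### C. Coder and controller implementation

A round starts with $|Z|\le1$ and $|Y|\le6$. The first scale is chosen to ensure this.

*First step.* The coder sends $\varsigma$, chosen so that $Z\ge0$, and the integer $\hat Y$ nearest to $Y$. The controller applies $U=0$ and $v=-100\hat Y$.

*Later sampling times.* The coder reports the first of the following cases that applies.

1. **Success:** $Z\le1/2$. A new round starts immediately, with scale $r/2$.
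2. **Failure:** $E\ge2$. A new round starts immediately, with scale $3r$.
3. **Friction step:** $|Y|\ge\delta$. The coder also sends the sign of $Y$. The controller applies $U=2$ throughout the step. It applies $v=-2\,\mathrm{sign}(Y)$ for time $\delta/8$, and $v=0$ afterwards.
4. **Ramp step:** $|Y|<\delta$. The controller applies $v=0$ and raises $U$ linearly from $1$ to $2$ during the step.

Including "wait", this uses $2\cdot2\cdot13+3+1=56$ symbols. The data rate is at most $6/\tau_s$, which is within the bound of Theorem 2.

### D. Proof of correctness

*Part 1 (bounds within a round).* During the first step, $|Y|\le6$ and $-0.06\le Z\le1.06$. At its end, $|Y|\le1/2$, so $E\le1.2$.

A friction or ramp step starts with $1/2<Z<2$ and $|Y|<\sqrt6$. Throughout such a step, $|Y'|\le4$, $|Y|\le3$ and $1/4\le Z\le2.1$. These bounds show that every new round starts with $|Z|\le1$ and $|Y|\le6$.

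*Part 2 (energy loss in a step).* Call a step *busy* if it contains at least $10^{-4}/\delta$ switches. We claim that each friction or ramp step changes $E$ by at most
$$-\delta^2/16+\delta^2\,\mathbf 1_{\rm busy}. \tag{14}$$

During the friction pulse, $Y$ keeps its sign and $|Y|\ge\delta/2$. By (13), the energy drops by at least $\delta^2/16$.

In a ramp step, resetting $U$ from $2$ to $1$ adds at most $\delta^2/4$ to the energy. After that,
$$E'\le-12.5\,Y^2-\tfrac\mu4\mathbf 1_{\sigma=0}.$$
This proves (14) for busy steps. If mode $0$ occupies at least half the step, the loss is at least $\mu/800\ge\delta^2$.

In the remaining case, the step has $n$ switches, with $n+1\le2\cdot10^{-4}/\delta$. The modes $\pm1$ occupy at most $n+1$ intervals of constant mode, of total length at least $1/200$. On such an interval of length $l$, the derivative $Y'$ has constant sign and $|Y'|\ge1$, so $\int Y^2\ge l^3/12$. By convexity, the loss is at least
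$$\frac{12.5\,(1/200)^3}{12\,(n+1)^2}\ge\delta^2 .$$
This proves (14).

*Part 3 (decay of the scale).* Consider a round, finished or not, with $J$ steps after the first one, of which $J_b$ are busy. By (14), the change of $E$ over these steps is at most $P=\delta^2(J_b-J/16)$. Part 1 then gives $P\ge-2$ in all cases, and $P\ge1/2$ for a failure.

A success changes $\ln r$ by $-\ln2\le P/4-0.19$. A failure changes it by $\ln3\le3P-0.4$. In both cases, the change is at most
$$3\delta^2J_b-\delta^2(J+1)/64 .$$
For an unfinished round, this expression is at least $-1$.

Among the first $k$ steps, at most $10^4\delta(N_0+k\tau_s/\tau_a)$ are busy. Summing over rounds, the scale $r_k$ at time $T_k$ satisfies
$$\ln\frac{r_k}{r_0}\le1+3\cdot10^4\delta^3\Big(N_0+\frac{k\tau_s}{\tau_a}\Big)-\frac{\delta^2k}{64}\le1+3\cdot10^4\delta^3N_0-\frac{\delta^2k}{128}.$$
Since $\delta^2k/128=2(\lambda+1)T_k$, Part 1 gives $\|x(t)\|\le Ce^{-(2\lambda+1)t}$. Finally, $2\lambda+1>\lambda$ because $\lambda>-1$. This proves Theorem 2. ∎

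## VI. Conclusions

For every SLS and every decay rate other than $\lambda^*$, the minimal sustained data rate either stays bounded as $\tau_a\to0$ or grows at least like $\tau_a^{-2/3}$. Mode-independent control Lyapunov norms decide which case occurs, and the exponent $2/3$ is attained. The exponent $1$ is attained as well, and it remains open which values in between can occur. We also leave open the critical case $\lambda=\lambda^*$ and the case of a known chatter bound, and we do not treat the growth of the average rate without Assumption 1.

## References

[1] G. O. Berger and R. M. Jungers. Finite data-rate feedback stabilization of continuous-time switched linear systems with unknown switching signal. *59th IEEE Conference on Decision and Control*, 2020. arXiv:2009.04715.

[2] G. N. Nair and R. J. Evans. Exponential stabilisability of finite-dimensional linear systems with limited data rates. *Automatica*, 39, 2003.

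[3] G. O. Berger and R. M. Jungers. Quantized stabilization of continuous-time switched linear systems. *IEEE Control Systems Letters*, 5(1):319–324, 2021.

[4] D. Liberzon. Finite data-rate feedback stabilization of switched and hybrid linear systems. *Automatica*, 50(2):409–420, 2014.

[5] G. Yang and D. Liberzon. Feedback stabilization of switched linear systems with unknown disturbances under data-rate constraints. *IEEE Transactions on Automatic Control*, 63(7):2107–2122, 2018.

[6] M. Wakaiki and Y. Yamamoto. Output feedback stabilization of switched linear systems with limited information. *53rd IEEE Conference on Decision and Control*, 2014.

[7] J. P. Hespanha and A. S. Morse. Stability of switched systems with average dwell-time. *38th IEEE Conference on Decision and Control*, 1999.

[8] F. Blanchini. The gain scheduling and the robust state feedback stabilization problems. *IEEE Transactions on Automatic Control*, 45, 2000.

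[9] T. Alves Lima, M. Della Rossa and A. Girard. Feedback stabilization of switched systems: memory is not needed. arXiv:2605.19709, 2026.

[10] N. E. Barabanov. Lyapunov indicator of discrete inclusions, I–III. *Automation and Remote Control*, 49, 1988.

[11] R. Vinter. Convex duality and nonlinear optimal control. *SIAM Journal on Control and Optimization*, 31, 1993.

[12] G. Strang. On the construction and comparison of difference schemes. *SIAM Journal on Numerical Analysis*, 5, 1968.

[13] J. A. Sanders, F. Verhulst and J. Murdock. *Averaging Methods in Nonlinear Dynamical Systems*. Springer, 2007.

[14] R. W. Brockett and D. Liberzon. Quantized feedback stabilization of linear systems. *IEEE Transactions on Automatic Control*, 45, 2000.

[15] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

## Appendix

### A. Proof of Lemma 3

Fix $\lambda_1\in(\lambda^*,\lambda)$. Let
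$$\Gamma=\{(\xi,w):\ \|\xi\|=1,\ w\in\Delta,\ B_w^\top\xi=0\},$$
a compact set, and write $\eta=A_w^\top\xi$. Let $\mathcal N$ be the set of norms that are $C^1$ away from the origin and have a strictly convex unit ball. It is a convex cone and is closed under duality. Every seminorm is a locally uniform limit of elements of $\mathcal N$, for example of norms $(\sum_j|v_j^\top\xi|^p)^{1/p}$ with $1<p<\infty$.

*Step 1 (a separating measure).* For $H\in\mathcal N$, put $\Psi_H(\xi,w)=\eta^\top\nabla H(\xi)+\lambda_1H(\xi)$. We claim that $\Psi_H$ is nonnegative somewhere on $\Gamma$.

Otherwise, let $V$ be the dual norm of $H$. Take $V(x)=1$ and $\xi=\nabla V(x)$, so that $H(\xi)=1$ and $\nabla H(\xi)=x$. Linear programming duality gives
$$\inf_u\max_i\xi^\top(A_ix+B_iu)=\max\{\xi^\top A_wx:\ w\in\Delta,\ B_w^\top\xi=0\}<-\lambda_1,$$
where an empty maximum is $-\infty$. This contradicts $\lambda_1>\lambda^*$.

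The convex cone $\{\Psi_H\}\subseteq C(\Gamma)$ thus misses the open cone of negative functions. By the Hahn–Banach theorem, there is a probability measure $\nu$ on $\Gamma$ with
$$\int\Psi_H\,d\nu\ge0\qquad\forall\,H\in\mathcal N. \tag{15}$$
Since $\Psi_H$ is even in $\xi$, we may move $\nu$ onto a Borel set of unit vectors containing no opposite pair. Since $\Psi_H$ and the constraint are affine in $w$, we may replace $w$ by its conditional mean given $\xi$. So $w$ and $\eta$ become Borel functions of $\xi$.

*Step 2 (nonsmooth seminorms).* We claim that every seminorm $H$ satisfies
$$\int H'(\xi;-\eta)\,d\nu\le\lambda_1\int H\,d\nu, \tag{16}$$
where $H'$ is the one-sided directional derivative. By adding a small multiple of $\|\cdot\|$ and passing to the limit, we may assume that $H$ is a strictly convex norm.

Choose a measurable selection $p(\xi)\in\partial H(\xi)$ with $-\eta^\top p(\xi)=H'(\xi;-\eta)$. By Lusin's theorem, $p$ is continuous on a compact set $S$ with $\nu(S)\ge1-\varepsilon$ that contains no opposite pair. Define
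$$H_S(\zeta)=\max_{\xi\in S}|\zeta^\top p(\xi)|\le H(\zeta).$$

By strict convexity, the subdifferentials of $H$ at distinct unit vectors are disjoint. For $\xi\in S$, the vector $p(\xi)$ is therefore the unique maximizer of $v\mapsto\xi^\top v$ on the compact set $\pm p(S)$. Hence $H_S(\xi)=H(\xi)$, and $H_S$ is differentiable at $\xi$ with gradient $p(\xi)$.

Approximate $H_S$ by norms $H_n\in\mathcal N$. Gradients of converging convex functions converge wherever the limit is differentiable [15, Theorem 24.5], so $\nabla H_n\to p$ on $S$. For large $n$, these gradients are bounded on the whole sphere by a constant depending only on $H$. Thus (15) gives
$$\int_S(\eta^\top p+\lambda_1H)\,d\nu\ge-O(\varepsilon).$$
Letting $\varepsilon\to0$ proves (16).

*Step 3 (a uniform step size).* Let $\mathcal Y$ be the span of the support of $\nu$. Applying (16) to $H=\mathrm{dist}(\cdot,\mathcal Y)$ shows that $\eta\in\mathcal Y$ almost everywhere.

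Every nonzero seminorm on $\mathcal Y$ has positive integral. By the Arzelà–Ascoli theorem, the seminorms on $\mathcal Y$ with $\int H\,d\nu=1$ therefore form a compact set. On this set, the continuous functions
$$H\mapsto\int\frac{H(\xi-a\eta)-H(\xi)}a\,d\nu$$
decrease, as $a\downarrow0$, to limits that are at most $\lambda_1$. The open sets where they are less than $\lambda$ form an increasing cover. By compactness, these sets are the whole space for all small $a$.

For such $a$, every norm $H$ on $\mathbb R^d$ satisfies $\int H(\xi-a\eta)\,d\nu<(1+a\lambda)\int H\,d\nu$. Some point $(\xi,w)$ then satisfies the required inequality. ∎

### B. Proof of Lemma 4

Let $n=d^2$. The spans of the products of at most $k$ matrices $A_i$ increase with $k$, and they stabilize by $k=n$. So each product of length $n+1$ is a linear combination of shorter products, with coefficients of total modulus at most some $C\ge1$. For $\ell\le\ell_0=1/C$, induction on the length shows that $S=|x|_{\zeta,\ell}$ is attained by a product $A_{i_1}\cdots A_{i_k}$ with $k\le n$.

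Put $\alpha=1/(4n)$ and $\Pi=\prod_{j=1}^k(e^{\alpha\ell A_{i_j}}-I)$. Expanding the exponentials gives
$$|\zeta^\top\Pi x|\ge\alpha^kS-\big((e^\alpha-1)^k-\alpha^k\big)S\ge\alpha^kS/2 .$$
On the other hand, $\Pi$ is a signed sum of $2^k$ transition matrices of the stated kind. The lemma follows with $C_0=2(8n)^n$. ∎

### C. Proof of Lemma 5

Rescale time so that $h=1$. The kernel of $|\cdot|$ is invariant under the $F_i$, so we pass to the quotient. There $|\cdot|$ is a norm and the $F_i$ have operator norm at most $2$. All implicit constants below depend only on $N$.

*Step 1 (the forcing has bounded primitives).* Let $x_i$ be the trajectory in the constant mode $i$, and let $x_*$ solve $\dot x=F_wx+f_w$ from the same initial state.

Switching from $i$ to $j$ at time $t$ produces an endpoint that differs from $x_j(1)$ by $e^{F_j(1-t)}(x_i(t)-x_j(t))$. Hence $|x_i(t)-x_j(t)|\le e^2D$ for all $t$. It follows that $\sum_iw_ix_i$ solves the equation of $x_*$ up to an error $O(D)$. By Grönwall's inequality, $|x_i-x_*|=O(D)$.

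Put $g_i=F_ix_*+f_i-\dot x_*$. Then $\sum_iw_ig_i=0$, and
$$G_i(t):=\int_0^tg_i=(x_i-x_*)(t)-\int_0^tF_i(x_i-x_*)=O(D). \tag{17}$$

*Step 2 (the signals).* Let $\pi$ be an even, $1$-periodic signal that spends time $w_i/2$ in each mode $i$, in order, on $[0,1/2]$. Let $\kappa=\lfloor m/(2N)\rfloor$. Define, up to right-continuity,
$$\sigma_\theta(t)=\pi\big(\theta+\kappa(1-t)^{1/4}\big).$$
This signal has at most $2N\kappa\le m$ switches. The functions $\chi_i=\mathbf 1_{\pi=i}-w_i$ are even and have mean zero.

Let $Z_\theta$ solve the matrix equation
$$-\dot Z=ZF_{\sigma_\theta}+F_{\sigma_\theta}-F_w,\qquad Z(1)=0 .$$
The difference $e=x_{\sigma_\theta}-x_*$ satisfies $\dot e=F_{\sigma_\theta}e+g_{\sigma_\theta}$. Therefore
$$\frac d{dt}\big[(I+Z_\theta)e\big]=F_we+(I+Z_\theta)g_{\sigma_\theta},$$
so $\mathcal D(\sigma_\theta)=\int_0^1(I+Z_\theta)g_{\sigma_\theta}\,dt$. Averaging over $\theta$ gives
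$$\int_0^1\mathcal D(\sigma_\theta)\,d\theta=\sum_i\int_0^1M_i\,g_i\,dt,\qquad M_i(t)=\int_0^1Z_\theta(t)\,\chi_i\big(\theta+\kappa(1-t)^{1/4}\big)\,d\theta .$$
We have $M_i(1)=0$ and $G_i(0)=0$. By (17) and integration by parts, it remains to show that $M_i$ has total variation $O(\kappa^{-2})$.

*Step 3 (averaging).* Use the variable $r=(1-t)^{1/4}$. Write $F(\varphi)=F_{\pi(\varphi)}$ and $\psi(r)=4r^3$. Then
$$\frac{dZ_\theta}{dr}=\psi\,\big(Z_\theta F(\varphi)+F(\varphi)-F_w\big),\qquad\varphi=\theta+\kappa r,\qquad Z_\theta|_{r=0}=0. \tag{18}$$

We construct functions $U_1,U_2,U_3$ of $(r,\varphi)$, $1$-periodic in $\varphi$, such that
$$\partial_\varphi U_1=\psi\,(F-F_w),\qquad\partial_\varphi U_{k+1}=\psi\,U_kF-\partial_rU_k\quad(k=1,2).$$
Write $U_k=W_k+c_k(r)$, where $W_k$ is the primitive of the right-hand side that vanishes at $\varphi=0$. Take $c_3=0$. For $k=1,2$, define $c_k$ by
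$$c_k'=\psi\,c_kF_w+\int_0^1(\psi\,W_kF-\partial_rW_k)\,d\varphi,\qquad c_k(0)=0 .$$
This choice gives the next right-hand side mean zero, so $W_{k+1}$ is periodic. The $U_k$ are smooth in $r$, with $U_k$ and $\partial_rU_k$ of size $O(1)$. By induction, $U_k=O(r^{4-k})$, so they vanish at $r=0$.

The function $\sum_{k=1}^3\kappa^{-k}U_k(r,\theta+\kappa r)$ satisfies (18) up to the residual $\kappa^{-3}(\partial_rU_3-\psi\,U_3F)$. By Grönwall's inequality,
$$Z_\theta=\sum_{k=1}^3\kappa^{-k}U_k(r,\theta+\kappa r)+\mathcal R_\theta(r),$$
where $\mathcal R_\theta$ and its derivative are $O(\kappa^{-3})$.

Insert this expansion into $M_i$. The term with $U_1$ vanishes, because $W_1$ is odd in $\varphi$, while $\chi_i$ is even with mean zero. The next two terms are $\kappa^{-k}\int_0^1U_k(r,\varphi)\chi_i(\varphi)\,d\varphi$ for $k=2,3$, and their variation is $O(\kappa^{-2})$. Finally, $r\mapsto\chi_i(\theta+\kappa r)$ has $O(\kappa)$ jumps, so its product with $\mathcal R_\theta$ also has variation $O(\kappa^{-2})$. Since $\kappa\ge m/(4N)$, the lemma follows. ∎
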